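# A Short Proof of the Anti-Learning Theorem for the Class Symmetric Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns a theorem of Kowalczyk and Chapelle, which determines when kernel machines trained on class symmetric data get every test example wrong, and when they get every one right. We prove it by subtracting the scores of two test examples with opposite labels. The resulting identity gives necessity and sufficiency at once, with no formula for a bias and no exceptional case. It also identifies a boundary case in which the theorem depends on how a zero score is counted.

## 1 Introduction

A classifier that fits its training set is normally expected to beat random guessing on new examples. On some data it is consistently worse, a behavior known as *anti-learning* [5, 7]. Kowalczyk and Chapelle [5] gave an exact model of it, in which the similarity of two distinct examples depends only on their labels. Their main result, Theorem 1 of [5], characterizes perfect anti-learning and perfect learning in this model.

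Their argument is already brief. It supplies a bias that depends on the machine and then computes the signed margin of each test example. That calculation gives sufficiency for machines which put weight on both labels. The remaining machines and the converse need further steps.

Here we look at *pairs* of test examples instead, and one calculation covers everything. After recalling the definitions (Section 2), we prove the theorem in Section 3 directly from them. Section 3.1 treats zero scores, and Section 4 compares the two proofs.

## 2 Class Symmetric Kernels

The setting is that of [5]. Let $S=\{(\mathbf x_i,y_i)\}_{i\in\mathbb S}\subset X\times\{-1,+1\}$ be a finite set of examples. For a kernel $k:X\times X\to\mathbb R$, write $k_{ij}=k(\mathbf x_i,\mathbf x_j)$. A score $f:X\to\mathbb R$ defines the decision rule $\operatorname{sign}\circ f:X\to\{-1,+1\}$, where $\operatorname{sign}(0)$ is fixed to be either of the two labels.

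### 2.1 Performance Measures

Let $U\subset S$ contain both labels. Draw a positive example $\mathbf x_p$ and a negative example $\mathbf x_q$ from $U$, uniformly and independently.

**Accuracy.** The balanced accuracy of the decision rule is
$$\mathrm{ACC}(f,U)=\tfrac12\,\mathbb P\big(\operatorname{sign}f(\mathbf x_p)=+1\big)+\tfrac12\,\mathbb P\big(\operatorname{sign}f(\mathbf x_q)=-1\big).$$
The formula printed in [5] for this quantity differs when a score is exactly zero. Section 3.1 covers that version too.

**Area Under ROC.** In the pairwise form of [1], this is
$$\mathrm{AROC}(f,U)=\mathbb P\big(f(\mathbf x_p)>f(\mathbf x_q)\big)+\tfrac12\,\mathbb P\big(f(\mathbf x_p)=f(\mathbf x_q)\big).$$

### 2.2 Class Symmetric Matrices

**Definition 1** ([5])**.** *The kernel $k$ is* class symmetric *on $S$ (a CS-kernel) if, for some $r>0$ and real $c_{-1},c_0,c_{+1}$,*
$$k_{ij}=\begin{cases} r^2, & i=j,\\ r^2c_{y_i}, & i\ne j,\ y_i=y_j,\\ r^2c_0, & y_i\neq y_j.\end{cases}\tag{1}$$

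*Example 1 (Elevated XOR [5]).* Label the two points $(\pm1,0,\epsilon)$ positive and the two points $(0,\pm1,-\epsilon)$ negative. The dot product is a CS-kernel on them, with $r^2=1+\epsilon^2$, $r^2c_{\pm1}=\epsilon^2-1$ and $r^2c_0=-\epsilon^2$.

## 3 Perfect Learning/Anti-Learning Theorem

**Standing Assumption:** As in [5], each label occurs both in the training set $T\subset S$ and in the test set $S\setminus T$. In particular, $S$ has at least two examples of each label.

Let $\mathbb T$ be the index set of $T$. The class $\mathrm{CONE}(k,T)$ consists of the functions
$$f(\mathbf x)=\sum_{i\in\mathbb T}\alpha_i\,y_i\,k(\mathbf x_i,\mathbf x),\qquad \alpha_i\ge0,\quad \alpha\neq0.\tag{2}$$

**Theorem 1** (Kowalczyk and Chapelle [5])**.** *For a CS-kernel $k$ on $S$, the three conditions of* perfect anti-learning *are equivalent:*
$$c_y<c_0\quad\text{for } y=\pm1;\tag{3}$$
$$\forall T,\ \forall f\in\mathrm{CONE}(k,T):\quad \mathrm{AROC}(f,S\setminus T)=0;\tag{4}$$
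$$\forall T,\ \forall f\in\mathrm{CONE}(k,T),\ \exists b\in\mathbb R:\quad \mathrm{ACC}(f+b,S\setminus T)=0.\tag{5}$$
*So are the three conditions of* perfect learning*:*
$$c_y>c_0\quad\text{for } y=\pm1;\tag{6}$$
$$\forall T,\ \forall f\in\mathrm{CONE}(k,T):\quad \mathrm{AROC}(f,S\setminus T)=1;\tag{7}$$
$$\forall T,\ \forall f\in\mathrm{CONE}(k,T),\ \exists b\in\mathbb R:\quad \mathrm{ACC}(f+b,S\setminus T)=1.\tag{8}$$

*Proof.* For any positive test example $\mathbf x_p$ and any negative test example $\mathbf x_q$, (1) and (2) give
$$f(\mathbf x_p)-f(\mathbf x_q)=\sum_{i\in\mathbb T}\alpha_i\,y_i\,(k_{ip}-k_{iq})=r^2\sum_{i\in\mathbb T}\alpha_i\,(c_{y_i}-c_0).\tag{9}$$
Each of (3), (4), (5) says that this number is always negative:

- For (3), read the right side. It is negative for all nonzero $\alpha\ge0$ if and only if it is negative for all coordinate vectors $\alpha$, and $T$ contains both labels.
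- For (4), read the left side and the definition of AROC.
- For (5), read the left side again. A threshold $-b$ can put all positive test examples on its lower side and all negative ones on its upper side exactly when each of the former scores less than each of the latter.

In the same way, each of (6), (7), (8) says that (9) is always positive. □

Positive definiteness of $k$ is assumed in [5], but neither proof needs it. The argument above applies to each $T$ separately, so any one training set already decides whether the conditions hold.

*Example 2.* For the elevated XOR, (9) equals $(2\epsilon^2-1)\sum_i\alpha_i$. Hence there is perfect anti-learning exactly when $\epsilon^2<1/2$, and perfect learning exactly when $\epsilon^2>1/2$. This replaces the angle estimates in Example 2 of [5].

### 3.1 Counting Zero Scores

Although decision rules in [5] take values in $\{-1,+1\}$, the formula displayed there for their accuracy is
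$$\mathrm{ACC}^\circ(f,U)=\tfrac12\,\mathbb P\big(f(\mathbf x_p)>0\big)+\tfrac12\,\mathbb P\big(f(\mathbf x_q)<0\big).$$
It counts a zero score as an error for both labels. With this formula, (5) does not imply (3) or (4). Indeed, take four orthonormal vectors, two of each label, with the dot product as kernel. The kernel matrix is positive definite, $c_{\pm1}=c_0=0$, and every $f$ of the form (2) vanishes on the test set. Thus $\mathrm{ACC}^\circ=0$, while $\mathrm{AROC}=1/2$.

Identity (9) shows exactly what changes.

**Proposition 1.** *If $\mathrm{ACC}^\circ$ replaces $\mathrm{ACC}$, then (8) remains equivalent to (6) and (7), whereas (5) becomes equivalent to $c_y\le c_0$ for $y=\pm1$.*

*Proof.* We have $\mathrm{ACC}^\circ(f+b,S\setminus T)=1$ if and only if $f(\mathbf x_q)<-b<f(\mathbf x_p)$ for all test pairs. So (8) still says that (9) is always positive.

We have $\mathrm{ACC}^\circ(f+b,S\setminus T)=0$ if and only if $f(\mathbf x_p)\le-b\le f(\mathbf x_q)$ for all test pairs. So (5) now says that (9) is never positive. By the right side of (9), this means $c_y\le c_0$ for both labels. □

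Under the printed formula, therefore, the whole of Theorem 1 holds unless $\max(c_{-1},c_{+1})=c_0$. In that case (5) is true while (3) and (4) are false. Thus every implication of the original statement is proved, under either reading, wherever it is true.

## 4 Discussion

**Comparison with the original proof.** Take $r=1$, and let $A_y$ be the total weight that $\alpha$ puts on label $y$. The proof in [5] introduces the threshold $\beta=c_0\sum_i\alpha_iy_i$ and splits the expansion of $f$ by label. For a test example $\mathbf x_j$ this gives
$$y_j\big(f(\mathbf x_j)-\beta\big)=A_{y_j}\,(c_{y_j}-c_0).\tag{10}$$
Adding (10) for $j=p$ and $j=q$ yields (9), so the underlying algebra is that of [5]. The saving comes from computing only this sum, which removes three steps.

1. *Finding the bias.* The quantity $\beta$ cancels in the sum, so it never has to be found.
2. *Treating one-class machines.* The strict sign asserted for (10) in [5] fails when $A_{y_j}=0$, which the cone permits. A whole test class then lies on the threshold, and an extra argument must move it off. Under (3) or (6), the sign of (9) is strict on the entire cone.
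3. *Proving the converse.* Equation (10) describes one threshold, whereas (5) and (8) allow any threshold. Necessity therefore takes a separate argument, which [5] does not write out. In the proof above, each step is an equivalence.

**Relation to other research.** Reading AROC as a statement about pairs goes back at least to Bamber [1], and taking score differences is standard in learning to rank [3]. No novelty is claimed for either device. Daga and Ramu [2] prove a related all-right-or-all-wrong result for kernel ridge regression on the Boolean cube with one held-out point. Its hypotheses differ from those of Theorem 1.

I also recall that work of Kowalczyk [4] and of Kowalczyk and Smola [6] goes beyond class symmetry, with conditions that compare entries within a row of the kernel matrix. I could not consult these two texts, and a pairwise calculation like (9) may appear in them. The comparison above is with [5], the only proof of Theorem 1 that I was able to examine.

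## Conclusions

For a class symmetric kernel, the score difference between a positive and a negative test example is a linear form in the weights $\alpha_i$, with coefficients $r^2(c_{y_i}-c_0)$. All six conditions of the perfect learning/anti-learning theorem are statements about the sign of this one form.

## References

1. D. Bamber, *The area above the ordinal dominance graph and the area below the receiver operating characteristic graph*, J. Math. Psych. **12** (1975), 387–415.
2. M. Daga and S. P. Ramu, *Which functions do neural networks get wrong? A census of small networks on Boolean functions*, arXiv:2612.44259.
3. R. Herbrich, T. Graepel, and K. Obermayer, *Large margin rank boundaries for ordinal regression*, Advances in Large Margin Classifiers, MIT Press, 2000.
4. A. Kowalczyk, *Classification of anti-learnable biological and synthetic data*, PKDD 2007 (cited from memory).
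5. A. Kowalczyk and O. Chapelle, *An analysis of the anti-learning phenomenon for the class symmetric polyhedron*, ALT 2005, LNCS **3734**, Springer, doi:10.1007/11564089_8.
6. A. Kowalczyk and A. J. Smola, *Conditions for anti-learning*, technical report (cited from memory).
7. C. Roadknight, U. Aickelin, G. Qiu, J. Scholefield, and L. Durrant, *Supervised learning and anti-learning of colorectal cancer classes and survival rates from cellular biology parameters*, arXiv:1307.1599.
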